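# Minimax Transfer Learning for Precision Matrix Estimation via Nodewise Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation, in the matrix $L_1$ norm, of a $p\times p$ target precision matrix with $s$-sparse columns, given $K$ source samples whose precision matrices lie within distance $h$ of it. We construct a column-by-column estimator that does not use $h$ and needs only four moments. Its error is bounded for every $K$ and all sample sizes. A Gaussian lower bound matches this bound up to a constant whenever $Ks\le p^{1-\nu}$ for a fixed $\nu>0$. The price of using sources of size $n$ turns out to be $h+\sqrt s\,h\min\{h,\sqrt{\log p/n}\}$. As a result, consistency can be impossible even when $h\to0$ and the total sample size is ample. A polynomial-time estimator attains the optimal rate for sub-Gaussian data when $K$ is bounded or $h$ is small.

**Keywords:** Exponential weights, heavy tails, minimax rate, transfer learning

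**Mathematics Subject Classification (2020):** 62H12, 62C20, 62F35

## 1 Introduction

The precision matrix encodes the partial correlations of a random vector, and it is the input to linear discriminant rules and mean-variance portfolios. An error bound in the matrix $L_1$ norm controls all of its columns at once. For a symmetric estimate it also controls the spectral norm.

With one sample of size $n$, a sparse precision matrix can be estimated one column at a time (Meinshausen and Bühlmann, 2006; Yuan, 2010). For well-conditioned matrices with $s$-sparse columns and bounded $L_1$ norm, the optimal rate is $s\sqrt{\log p/n}$ (Cai et al., 2016). Avella-Medina et al. (2018) obtained this rate under fourth-moment conditions.

Transfer learning aims to do better by using related samples. For sparse regression, Li et al. (2022) established optimal $\ell_2$ rates. He et al. (2024) showed that heterogeneous designs can amplify the bias of pooling, and proposed a fused penalty for sources with $n\gg s\log p$. For precision matrices, Li et al. (2023) obtained optimal Frobenius and entrywise rates when $\Omega^{(0)}\Sigma^{(k)}-I$ is small. That condition is linear in the source covariance $\Sigma^{(k)}$, so it survives pooling. Zhao et al. (2024) treated sparse differences of precision matrices under Frobenius loss. Yang et al. (2026) gave entrywise bounds for large samples under a minimum signal condition.

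The closest work is *Transfer Learning for Precision Matrix Estimation via Nodewise Regression* (Anonymous, n.d.), referred to below as TN. It assumes $\|\Omega^{(k)}-\Omega^{(0)}\|_1\le h$. For sub-Gaussian data with bounded eigenvalues and total sample size $N$, its main theorem gives

$$
\|\widehat\Omega-\Omega^{(0)}\|_1\lesssim s\sqrt{\frac{\log p}{N}}+(sh)^{1/2}\Big(\frac{\log p}{N}\Big)^{1/4}. \tag{1}
$$

The accuracy of the residual variance estimate is a hypothesis of that theorem. Moreover, Assumption 5 of TN requires $K$ to be bounded and every sample size, including the target size $n_0$, to be of order $N$. In that regime the target sample alone already yields the first term of (1).

This paper removes those restrictions and determines the optimal rate. When all sources have size $n$, the rate is

$$
\min\left\{\sqrt s,\ \ s\sqrt{\frac{\log p}{n_0}},\ \ s\sqrt{\frac{\log p}{N}}+h+\sqrt s\,h\Big(h\wedge\sqrt{\frac{\log p}{n}}\Big)\right\}. \tag{2}
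$$

Theorem 1 attains (2), and its extension to unequal sizes, with four moments and without knowledge of $h$. A source may consist of a single observation, and the target sample may be empty. Theorem 2 shows that no estimator does better on the parameter space of TN when $Ks\le p^{1-\nu}$. To our knowledge, the minimax $L_1$ rate for this problem, and in particular the last term of (2), has not appeared in the literature.

Several tools are borrowed. Estimation by pairwise tests is due to Le Cam (1973) and Birgé (2006), and our truncation follows Catoni (2012). The test directions play the role of the debiasing vectors of Javanmard and Montanari (2014), and they are predictable as in Deshpande et al. (2019). We generate them by playing exponential weights against a best response (Freund and Schapire, 1999). The useful feature here is that a good response can be computed without knowing any covariance matrix. The lower bound hides a random sparse perturbation, as in Ren et al. (2015) and Cai and Guo (2017). We place these perturbations on a forest of stars, so that their second-order effects agree across sources and cancel a signal in the target.

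Section 2 presents the estimators and theorems, Section 3 works out examples, and Section 4 discusses open questions. The proofs are collected in the Appendix.

**Notation:** For vectors, $\|\cdot\|_q$ is the $\ell_q$ norm and $\|\cdot\|_0$ counts nonzero entries. For matrices, $\|\cdot\|_1$ is the largest absolute column sum and $\|\cdot\|_2$ is the spectral norm. The $j$th coordinate vector is $e_j$, and $\operatorname{conv}$ denotes the convex hull. We write $\wedge$ and $\vee$ for minimum and maximum, and $\lesssim$ and $\asymp$ for inequality and equality up to constants. Throughout, $p\ge3$, $1\le s\le p$, and

$$
\lambda(n)=\sqrt{\log p/n},\qquad \lambda(0)=\infty .
$$

## 2 A Testing Estimator and its Optimality

### 2.1 Setting and estimating equations

Domain $0$ is the target, and domains $1,\dots,K$ are the sources, with $K\ge1$. Domain $k$ supplies $n_k$ centered observations in $\mathbb R^p$ with covariance $\Sigma^{(k)}$ and precision matrix $\Omega^{(k)}$. We allow any $n_0\ge0$ and order the sources so that $n_1\ge\dots\ge n_K\ge1$. Put

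$$
N_k=n_0+\dots+n_k,\qquad N=N_K,\qquad \Delta^{(k)}=\Omega^{(k)}-\Omega^{(0)}.
$$

Fix a node $j$, and write $\omega=\Omega^{(0)}e_j$ and $\delta^{(k)}=\Delta^{(k)}e_j$. The identity

$$
\Sigma^{(k)}(\omega+\delta^{(k)})=e_j \tag{3}
$$

contains both the normal equations of the $j$th nodewise regression and the equation for its residual variance. Working with (3) avoids a separate variance estimator.

Consider two candidates $b,b'$ for $\omega$, and let $\bar b=(b+b')/2$ and $d=(b'-b)/2$. For an observation $x$ from domain $k$ and a fixed direction $\theta$,

$$
\mathrm E\{(\theta^\top x)(x^\top\bar b)\}-\theta^\top e_j=
\begin{cases}
\ \ \,\theta^\top\Sigma^{(k)}(d-\delta^{(k)}),&\omega=b,\\
-\theta^\top\Sigma^{(k)}(d+\delta^{(k)}),&\omega=b'.
\end{cases}
$$

The sign identifies the correct candidate if $\theta^\top\Sigma^{(k)}(d-\delta)>0$ for every admissible contrast $\delta$. For a single $\delta\neq d$, the choice $\theta\propto d-\delta$ achieves this whatever the covariance. We will produce a sequence of directions that achieves it on average for all $\delta$ at once. The following lemma, based on an argument of Plan and Vershynin (2013), reduces the contrasts to a finite set.

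**Lemma 1.** *Let $M\ge1$, $0<R\le\sqrt p$ and $r=4M(R\wedge1)$. There is a finite set $\mathcal A_R\subset\mathbb R^p$ such that:*

1. *$\operatorname{conv}\mathcal A_R$ contains every $\delta$ with $\|\delta\|_1\le R$ and $\|\delta\|_2\le M$;*
2. *every $a\in\mathcal A_R$ has $\|a\|_2\le r$ and $\|a\|_1\le6MR$;*
3. *$r^2\log|\mathcal A_R|\le96M^2R^2\log p$.*

### 2.2 Estimation procedure and minimax rate

The procedure uses $s$ and a constant $M$, specified after Assumption 2. Set

$$
\varepsilon=10^{-4}M^{-4},\qquad A=\varepsilon^{-2}\{8+\log(13M/\varepsilon)\},\qquad \phi(y)=(-1)\vee(y\wedge1).
$$

For each node $j$, start from $\widehat b_0=0$. Stage $t=1,2,\dots$ has scale $\gamma=2^{-t}$ and aims at $\ell_1$ accuracy $D_t=M\sqrt s\,2^{-t}$. Stages are performed as long as $N\gamma^2\ge As\log p$.

Let $k_t$ be the smallest $k$ with $N_k\gamma^2\ge As\log p$. If $k_t\ge1$, define

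$$
R_t=\varepsilon\min\Big\{\sqrt s\,\gamma,\ \sqrt\gamma\vee\frac{\gamma}{\lambda(n_{k_t})}\Big\}. \tag{4}
$$

In that case take $\mathcal A=\mathcal A_{R_t}$ and $r$ from Lemma 1, and put $\eta=\varepsilon\gamma/r^2$. Call the stage *pooled* if $k_t\ge1$ and $\gamma\le\lambda(n_{k_t})^2\vee s^{-1}$, and *separate* otherwise. The candidates form the grid

$$
\mathcal L_t=\{b\in(\varepsilon\gamma/\sqrt s)\,\mathbb Z^p:\ \|b\|_0\le s,\ \|b\|_2\le M\}.
$$

Each pair $b,b'\in\mathcal L_t$ with $\|b-b'\|_1\ge D_t/2$, taken in lexicographic order, is compared by Steps 1 and 2.

*Step 1: directions.* A *run* on observations $x_1,x_2,\dots$ starts from the uniform distribution $\pi_1$ on $\mathcal A$ and computes

$$
z_i=\sum_{a\in\mathcal A}\pi_i(a)a,\qquad
\theta_i=\frac{d-z_i}{\|d-z_i\|_2},\qquad
\pi_{i+1}(a)\propto\pi_i(a)\,e^{\phi\{\eta(\theta_i^\top x_i)(x_i^\top a)\}}. \tag{5}
$$

The denominator is positive by (10) below.

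- In a separate stage, the *test observations* are those of domains $0,\dots,k_t$. Target observations receive the direction $d/\|d\|_2$. Each source has its own run, which assigns $\theta_i$ to its observation $x_i$.
- In a pooled stage, list all $N$ observations in a fixed order and make one run on the first $\lceil N/2\rceil$. The others are the test observations. Each of them receives the average $\bar\theta$ of the directions of the run.

*Step 2: test.* Summing over the test observations and their directions, let

$$
W=\sum_i\Big[\phi\{\varepsilon\gamma(\theta_i^\top x_i)(x_i^\top\bar b)\}-\varepsilon\gamma\,\theta_i^\top e_j\Big].
$$

We say that $b$ beats $b'$ if $W>0$, and that $b'$ beats $b$ otherwise.

*Step 3: selection.* Let $\mathcal B_t=\{b\in\mathcal L_t:\|b-\widehat b_{t-1}\|_1\le3D_t\}$. Take for $\widehat b_t$ the first point of $\mathcal B_t$ that beats every point of $\mathcal B_t$ at $\ell_1$ distance at least $D_t/2$ from it. If there is none, keep $\widehat b_t=\widehat b_{t-1}$.

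The last iterates for the $p$ nodes form the columns of a matrix $\widetilde\Omega$. As in Yuan (2010), let $\widehat\Omega$ be a symmetric matrix closest to $\widetilde\Omega$ in $\|\cdot\|_1$.

The analysis requires two assumptions.

**Assumption 1.** *All observations are independent, and each satisfies $\mathrm E(u^\top x)^4\le M_1^2\|u\|_2^4$ for every $u\in\mathbb R^p$.*

**Assumption 2.** *The eigenvalues of every $\Omega^{(k)}$ lie in $[1/M_0,M_0]$, where $M_0>1$.*

We take $M=M_0\vee M_1$ and treat it as a constant when comparing rates. Sub-Gaussian data satisfy Assumption 1, and Gaussian data do so with $M_1=\sqrt3M_0$. Among tuples $(\Omega^{(0)},\dots,\Omega^{(K)})$ obeying Assumption 2, define

$$
\mathbb G^+(s,h)=\Big\{\max_j\|\Omega^{(0)}e_j\|_0\le s,\ \ \max_k\|\Delta^{(k)}\|_1\le h\Big\}.
$$

The space $\mathbb G(s,h)$ of TN is the subset on which every column of every $\Delta^{(k)}$ has at most $Cs$ nonzero entries. Any $C\ge1$ may be used below.

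Finally, put $B_0=0$ and

$$
B_k=h+\sqrt s\,h\{h\wedge\lambda(n_k)\}\quad(k\ge1),\qquad
\psi=\sqrt s\wedge\min_{0\le k\le K}\{s\lambda(N_k)+B_k\}. \tag{6}
$$

The sequence $B_k$ is nondecreasing. For sources of equal size, $\psi$ equals (2).

**Theorem 1.** *Under Assumptions 1 and 2, for all $K$, all sample sizes and all $h\ge0$, uniformly over $\mathbb G^+(s,h)$, with probability at least $1-p^{-2s}$,*

$$
\|\widehat\Omega-\Omega^{(0)}\|_2\le\|\widehat\Omega-\Omega^{(0)}\|_1\le16MA\,\psi .
$$

**Theorem 2.** *Fix $M_0>1$ and $\nu\in(0,1)$. There are $c>0$ and $p_0$, depending only on $(M_0,\nu)$, with the following property. Let $p\ge p_0$ and $2\le s\le p^{1-\nu}$, and suppose that*

$$
\text{(a)}\ \ Ks\le p^{1-\nu}\qquad\text{or}\qquad\text{(b)}\ \ h\wedge\lambda(n_K)\le s^{-1/2}.
$$

*Then, for independent Gaussian observations,*

$$
\inf_{\check\Omega}\ \sup_{\mathbb G(s,h)}\ \mathrm P\big(\|\check\Omega-\Omega^{(0)}\|_1\ge c\,\psi\big)\ge\frac12,
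$$

*where the infimum is over all estimators, including those that know $s$ and $h$.*

Under these conditions, $\psi$ is therefore the minimax rate. Heavy tails, dense contrasts and ignorance of $h$ cost only a constant factor.

The rate has three components. The term $s\lambda(N_k)$ is the noise level of the target combined with the $k$ largest sources. The term $h$ is the direct effect of the contrasts. The remaining part of $B_k$ comes from products such as $\Delta^{(k)}\Sigma^{(0)}\Delta^{(k)}$, whose $L_1$ norm can be far larger than $h^2$. A source with $n_k\gtrsim s\log p$ contains enough information to reduce this effect to order $h$. Smaller sources need not, even when there are many of them.

In the setting of TN we have $n_0\asymp N$, so $\psi\lesssim s\lambda(N)$ and the second term of (1) is unnecessary. Outside that setting, no estimator satisfies (1) in general. Indeed, if $K=1$ and $s\lambda(N)\ll h\le\sqrt s\wedge s\lambda(n_0)$, then $\psi\asymp h$, whereas the right side of (1) is $o(h)$.

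### 2.3 Computational issues

The tests range over exponentially many candidates. For sub-Gaussian data, a fast procedure is optimal in a range that contains the setting of TN. It combines iterative hard thresholding (Jain et al., 2014) with comparisons in the manner of Lepski (1991).

Let $\mathcal H_m$ keep the $m$ entries of largest magnitude, and put $s'=\lceil34M^4s\rceil$. Consider a set of domains with $n$ observations in total and pooled second-moment matrix $\widehat\Sigma$. If $n<A_1s\log p$, return $0$. Otherwise start from $b=0$ and return the result of $\lceil M^2\log n\rceil$ iterations of

$$
b\leftarrow\mathcal H_{s'}\{b-M^{-1}(\widehat\Sigma b-e_j)\}.
$$

Apply this to the target, to source 1, and to all domains together. Call the outputs $b_0,b_1,b_2$, and let $v_0,v_1,v_2$ be the corresponding values of $\sqrt s\wedge s\lambda(n)$.

Set $b_3=b_2$ if $\|b_2-b_1\|_1\le4A_2v_1$, and $b_3=b_1$ otherwise. The $j$th column is $b_3$ if $\|b_3-b_0\|_1\le2A_2v_0$, and $b_0$ otherwise. Symmetrizing as before, which is a linear program, gives a polynomial-time estimator $\widehat\Omega_{\rm P}$ that does not use $h$.

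**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that every observation satisfies $\mathrm E\exp\{(u^\top x)^2/M_2^2\}\le2$ for all unit vectors $u$. There are $A_1,A_2$, depending only on $(M,M_2)$, such that uniformly over $\mathbb G^+(s,h)$, with probability at least $1-p^{-2s}$,*

$$
\|\widehat\Omega_{\rm P}-\Omega^{(0)}\|_1\lesssim\min\big\{\sqrt s,\ s\lambda(n_0),\ s\lambda(n_1)+h,\ s\lambda(N)+h+\sqrt s\,h^2\big\}. \tag{7}
$$

*The right side is at most $\sqrt{K+1}\,\psi$. It is at most $2\psi$ if $h\le s^{-1/2}\vee\lambda(n_1)$.*

## 3 Analytical Examples

### 3.1 Splitting a fixed amount of source data

Let $s\to\infty$, $p=s^4$, $h=s^{-1/4}$ and $n_0\asymp s^2\log p$. Divide about $s^{5/2}\log p$ source observations into sources of size $n\asymp s^a\log p$. Condition (a) holds with $\nu=1/10$, and Theorems 1 and 2 give the following rates.

| Source size | Leading part of $B_k$ | Minimax $L_1$ error |
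|---|---|---|
| $1\le a\le5/2$ | $h$ | $s^{-1/4}$ |
| $1/2\le a\le1$ | $h\sqrt{s\log p/n}$ | $s^{1/4-a/2}$ |
| $0\le a\le1/2$ | $\sqrt s\,h^2$ | $1$ |

The total sample size has the same order in all three rows, and every source converges to the target in the norm of the loss. Nevertheless, no consistent estimator exists in the last row.

### 3.2 Arbitrarily many sources

Some restriction on $K$ is necessary in Theorem 2. Take $n_0=0$ and $n_k=2$, and let $K\to\infty$ with $p,s,h$ fixed. Put $\bar\Sigma=K^{-1}\sum_{k\ge1}\Sigma^{(k)}$ and $E_k=I-\bar\Sigma^{-1}\Sigma^{(k)}$, so that $\|E_k\|_2\lesssim h$. Then

$$
\frac1K\sum_{k\ge1}(I+E_k+E_k^2)\bar\Sigma^{-1}=\frac1K\sum_{k\ge1}(I-E_k^3)\Omega^{(k)}.
$$

The left side is a continuous function of $\bar\Sigma$ and $K^{-1}\sum_{k\ge1}\Sigma^{(k)}\otimes\Sigma^{(k)}$. With two observations per source, both have unbiased estimators of variance $O(1/K)$. Each column of the right side equals the target column, plus a vector of $\ell_1$ norm at most $h$, plus a vector of $\ell_2$ norm $O(h^3)$.

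Keeping the $s$ largest entries of an estimated column gives an $\ell_1$ error of at most twice the sum of its $2s$ largest absolute errors. The limiting error is therefore $O(h+\sqrt s\,h^3)$. This is $o(\psi)$ when $s^{-1/2}\ll h\ll1$.

## 4 Discussion

The optimal $L_1$ error depends on how the source data are divided among domains, and (6) describes this dependence up to constants when $Ks\le p^{1-\nu}$. Our estimators take $s$ and the regularity constants as inputs, and their numerical constants have not been optimized.

Three questions remain open. The first is whether $\psi$ is always attainable in polynomial time. The second is the exact rate when neither (a) nor (b) holds. The third is the sharp rate in spectral norm, for which we prove only the upper bound.

## References

Anonymous. Transfer learning for precision matrix estimation via nodewise regression. Manuscript, n.d.

M. Avella-Medina, H. S. Battey, J. Fan, and Q. Li. Robust estimation of high-dimensional covariance and precision matrices. *Biometrika*, 105:271–284, 2018.

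L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 42:273–325, 2006.

T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.*, 45:615–646, 2017.

T. T. Cai, W. Liu, and H. H. Zhou. Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. *Ann. Statist.*, 44:455–488, 2016.

O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 48:1148–1185, 2012.

Y. Deshpande, A. Javanmard, and M. Mehrabi. Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. arXiv:1911.01040, 2019.

Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games Econom. Behav.*, 29:79–103, 1999.

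Z. He, Y. Sun, J. Liu, and R. Li. TransFusion: covariate-shift robust transfer learning for high-dimensional regression. In *AISTATS*, 2024.

P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In *NeurIPS*, 2014.

A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.*, 15:2869–2909, 2014.

L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1:38–53, 1973.

O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35:454–466, 1991.

S. Li, T. T. Cai, and H. Li. Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *J. R. Stat. Soc. B*, 84:149–173, 2022.

S. Li, T. T. Cai, and H. Li. Transfer learning in large-scale Gaussian graphical models with false discovery rate control. *J. Amer. Statist. Assoc.*, 118:2171–2183, 2023.

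N. Meinshausen and P. Bühlmann. High-dimensional graphs and variable selection with the Lasso. *Ann. Statist.*, 34:1436–1462, 2006.

Y. Plan and R. Vershynin. One-bit compressed sensing by linear programming. *Comm. Pure Appl. Math.*, 66:1275–1297, 2013.

Z. Ren, T. Sun, C.-H. Zhang, and H. H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.*, 43:991–1026, 2015.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

L. Yang, G. Zhu, and M. Ren. Beyond overall similarity: element-wise local transfer learning for high-dimensional Gaussian graphical models. arXiv:2612.40557, 2026.

M. Yuan. High dimensional inverse covariance matrix estimation via linear programming. *J. Mach. Learn. Res.*, 11:2261–2286, 2010.

B. Zhao, C. Ma, and M. Kolar. Trans-Glasso: a transfer learning approach to precision matrix estimation. arXiv:2411.15624, 2024.

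## Appendix: Technical Proofs

*Proof of Lemma 1.* Let $L=\lceil R^2\rceil\le p$. For each set of $L$ coordinates, choose a $1/2$-net of its unit sphere with at most $5^L$ points. Let $\mathcal A_R$ be $r$ times the union of these nets. Since $r^2L\le32M^2R^2$ and $|\mathcal A_R|\le(5p)^L\le p^{3L}$, claims 2 and 3 follow.

Every unit vector on such a coordinate set has inner product at least $1/2$ with some point of its net. By separation, $\operatorname{conv}\mathcal A_R$ contains all $L$-sparse vectors of $\ell_2$ norm at most $r/2$. Hence it contains every sum of $L$-sparse vectors whose $\ell_2$ norms total at most $r/2$.

Split $\delta$ into blocks of $L$ entries in decreasing order of magnitude. If $R\le1$, the block norms total $\|\delta\|_1\le R\le r/2$. If $R>1$, each block after the first has $\ell_2$ norm at most $L^{-1/2}$ times the $\ell_1$ norm of the preceding block. The total is then at most $M+R/\sqrt L\le2M=r/2$. ∎

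We record three elementary facts. First, on $\mathbb G^+(s,h)$,

$$
\|\omega\|_2\le M,\qquad\|\delta^{(k)}\|_2\le M,\qquad\|\Sigma^{(k)}-\Sigma^{(0)}\|_2=\|\Sigma^{(k)}\Delta^{(k)}\Sigma^{(0)}\|_2\le M^2h. \tag{8}
$$

Second, Assumption 1 and the Cauchy–Schwarz inequality give $\mathrm E\{(u^\top x)^2(v^\top x)^2\}\le M^2\|u\|_2^2\|v\|_2^2$. Third, $\phi$ is odd and $e^{\phi(y)}\le1+y+y^2$ for all real $y$. Hence

$$
\mathrm Ee^{\pm\phi(Y)}\le1\pm\mathrm EY+\mathrm EY^2\le\exp(\pm\mathrm EY+\mathrm EY^2). \tag{9}
$$

The next lemma controls one run. From now on, $\Sigma_i$ denotes the covariance of $x_i$.

**Lemma 2.** *For a run (5) on $n$ observations, let*

$$
\mathcal R=\max_{a\in\operatorname{conv}\mathcal A}\sum_{i=1}^n\theta_i^\top\Sigma_i(a-z_i).
$$

*Then $\mathrm Ee^{\eta\mathcal R/2}\le|\mathcal A|\exp(n\eta^2M^2r^2)$.*

*Proof.* Put $Y_i(a)=\eta(\theta_i^\top x_i)(x_i^\top a)$, $\mu_i(a)=\eta\theta_i^\top\Sigma_ia$ and $\kappa=\eta^2M^2r^2$. The quantities $\pi_i,z_i,\theta_i$ depend only on earlier observations. Given those observations, $Y_i(a)$ has mean $\mu_i(a)$ and second moment at most $\kappa$. Define

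$$
U=\sum_{a\in\mathcal A}\exp\sum_i\{\phi(Y_i(a))-\mu_i(z_i)\},\qquad
V=\sum_{a\in\mathcal A}\exp\sum_i\{\mu_i(a)-\phi(Y_i(a))\}.
$$

Successive conditioning and (9) give $\mathrm EV\le|\mathcal A|e^{n\kappa}$. The normalizing constants in (5) telescope, so

$$
U=|\mathcal A|\prod_i\Big\{e^{-\mu_i(z_i)}\sum_a\pi_i(a)e^{\phi(Y_i(a))}\Big\}.
$$

By (9), each factor has conditional mean at most $e^{-\mu_i(z_i)}\{1+\mu_i(z_i)+\kappa\}\le e^\kappa$. Thus $\mathrm EU\le|\mathcal A|e^{n\kappa}$.

The maximum defining $\mathcal R$ is attained in $\mathcal A$, so $e^{\eta\mathcal R}\le UV$. The Cauchy–Schwarz inequality completes the proof. ∎

Call stage $t$ *valid* if it is performed and either $k_t=0$ or $h\le R_t$. Let $m$ be the number of observations it uses, so that $m=N_{k_t}$ in a separate stage and $m=N$ in a pooled one. In both cases $m\gamma^2\ge As\log p$.

Let $b^*\in\mathcal L_t$ be obtained by rounding the entries of $\omega$ toward zero. Then $\|b^*-\omega\|_2\le\varepsilon\gamma$ and $\|b^*-\omega\|_1\le D_t/2$.

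**Lemma 3.** *In a valid stage, $b^*$ beats any fixed point of $\mathcal L_t$ at $\ell_1$ distance at least $D_t/2$ from it with probability at least $1-2\exp(-\varepsilon^2m\gamma^2)$.*

*Proof.* Write the ordered pair as $(b,b')$. Put $\sigma=1$ if $b^*=b$ and $\sigma=-1$ if $b^*=b'$. Then $\bar b=b^*+\sigma d$, and it suffices to show that $\sigma W>0$. Let $m'$ be the number of test observations, so that $m'\ge m/3$. Let $\delta_i$ be the contrast of the domain of $x_i$. If $k_t\ge1$, validity, (8) and Lemma 1 give $\pm\delta^{(k)}\in\operatorname{conv}\mathcal A$ for all $k$.

*Separation.* The vector $d$ is $2s$-sparse and $\|d\|_1\ge D_t/4$. If $z=0$ or $z\in\operatorname{conv}\mathcal A$, then $\|z\|_1\le6\varepsilon D_t\le D_t/8$. Restricting to the support of $d$ gives, for every $k$,

$$
\|d-z\|_2\ge\frac{D_t}{8\sqrt{2s}}\ge\frac{M\gamma}{12},\qquad
\frac{(d-z)^\top\Sigma^{(k)}(d-z)}{\|d-z\|_2}\ge\frac\gamma{12}. \tag{10}
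$$

*The runs.* Suppose that there are $J\ge1$ runs. We claim that

$$
JR_t^2\log p\le\varepsilon^2\gamma^2m.
$$

In a separate stage, $\gamma>\lambda(n_{k_t})^2$, so (4) gives $R_t^2\log p\le\varepsilon^2\gamma^2n_{k_t}$. Also $Jn_{k_t}=k_tn_{k_t}\le m$. In a pooled stage, $J=1$ and $R_t^2\log p\le\varepsilon^2\gamma^2s\log p\le\varepsilon^2\gamma^2m$. This proves the claim.

The runs are independent and have total length at most $m$. By Lemma 2 and Markov's inequality, with probability at least $1-\exp(-\varepsilon^2m\gamma^2)$,

$$
\sum_{\rm runs}\mathcal R\le\frac{2r^2}{\varepsilon\gamma}\big(J\log|\mathcal A|+\varepsilon^2m\gamma^2\big)+2M^2\varepsilon\gamma m\le226M^2\varepsilon\gamma m. \tag{11}
$$

The last inequality uses the claim, part 3 of Lemma 1, and $r\le4M$.

*The conditional mean.* We show that, on the event (11),

$$
\frac1{m'}\sum_{\rm test}\theta_i^\top\Sigma_i(d-\sigma\delta_i)\ge\frac\gamma{12}-468M^3\varepsilon\gamma. \tag{12}
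$$

In a separate stage, each target observation contributes at least $\gamma/12$, by (10) with $z=0$. In particular, (12) always holds when $k_t=0$. For source $k$, write $d-\sigma\delta^{(k)}=(d-z_i)-(\sigma\delta^{(k)}-z_i)$. Its total contribution is then at least $n_k\gamma/12-\mathcal R$, where $\mathcal R$ belongs to its run. Summing over domains proves (12).

In a pooled stage, the following identity holds for each domain $k$ and each step $i$ of the run:

$$
\theta_i^\top\Sigma^{(k)}(d-\sigma\delta^{(k)})
=\theta_i^\top\Sigma^{(k)}(d-z_i)-\theta_i^\top\Sigma_i(\sigma\delta^{(k)}-z_i)-\theta_i^\top(\Sigma^{(k)}-\Sigma_i)(\sigma\delta^{(k)}-z_i).
$$

Here $R_t\le\varepsilon\sqrt\gamma$, because either $\gamma/\lambda(n_{k_t})\le\sqrt\gamma$ or $\sqrt s\,\gamma\le\sqrt\gamma$. By (8), the last term has absolute value at most

$$
2M^2h\cdot2r\le16M^3R_t^2\le16M^3\varepsilon^2\gamma.
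$$

The run has length at least $m/2$. Averaging over it and using (10) and (11) gives, for every $k$,

$$
\bar\theta^\top\Sigma^{(k)}(d-\sigma\delta^{(k)})\ge\frac\gamma{12}-452M^2\varepsilon\gamma-16M^3\varepsilon^2\gamma.
$$

This proves (12) in the pooled case.

*The noise.* The direction of each test observation has norm at most one and depends only on earlier observations. Also $\|\bar b\|_2\le M$. By (9), successive conditioning and Markov's inequality, with probability at least $1-\exp(-\varepsilon^2m\gamma^2)$,

$$
\sigma W\ge\varepsilon\gamma\sum_{\rm test}\sigma\theta_i^\top(\Sigma_i\bar b-e_j)-m'\varepsilon^2\gamma^2M^4-\varepsilon^2m\gamma^2.
$$

By (3),

$$
\sigma\theta_i^\top(\Sigma_i\bar b-e_j)=\theta_i^\top\Sigma_i(d-\sigma\delta_i)+\sigma\theta_i^\top\Sigma_i(b^*-\omega),
$$

and the last term is at least $-M\varepsilon\gamma$. Together with (12), this yields

$$
\sigma W\ge m'\varepsilon\gamma^2\Big(\frac1{12}-473M^4\varepsilon\Big)>0.\qquad∎
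$$

*Proof of Theorem 1.* Fix a node and a valid stage. A point of $\mathcal L_t$ within $\ell_1$ distance $6D_t$ of $b^*$ is specified by a set of $s$ coordinates and at most $13Ms/\varepsilon$ values for each. The number of such points is therefore at most

$$
(13Msp/\varepsilon)^s\le p^{(\varepsilon^2A-6)s}.
$$

This set of points is deterministic. Put $y_t=m\gamma^2/(As\log p)\ge1$. By Lemma 3, except with probability $2p^{-6sy_t}$, the point $b^*$ beats all of them that lie at distance at least $D_t/2$ from it.

Among the stages with $k_t=0$, the number $m$ is constant, so their values of $y_t$ differ by factors of at least $4$. Their failure probabilities total at most $4p^{-6s}$. The same holds for the pooled stages. Every other stage has $2^{-t}>1/s$, so there are fewer than $p$ of them. Over all nodes and valid stages, the failure probability is at most

$$
p(8+2p)p^{-6s}\le p^{-2s}.
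$$

We work on the complementary event.

Suppose that stage $t$ is valid and $\|\widehat b_{t-1}-\omega\|_1\le D_{t-1}=2D_t$. Then $b^*\in\mathcal B_t$, and all of $\mathcal B_t$ lies within $6D_t$ of $b^*$. Hence $b^*$ qualifies in Step 3. Any point at distance at least $D_t/2$ from $b^*$ loses to it and does not qualify. Therefore $\|\widehat b_t-\omega\|_1\le D_t$.

Let $\psi_0=\min_k\{s\lambda(N_k)+B_k\}$, and let $k$ attain this minimum. We show that every stage with $\sqrt s\,\gamma\ge A\psi_0$ is valid. First, $N_k\gamma^2\ge A^2s\log p$, so the stage is performed and $k_t\le k$. If $k_t\ge1$, then $B_{k_t}\le B_k\le\varepsilon^2\sqrt s\,\gamma$. Thus

$$
h\le\varepsilon^2\sqrt s\,\gamma\qquad\text{and}\qquad h\{h\wedge\lambda(n_{k_t})\}\le\varepsilon^2\gamma,
$$

which imply $h\le R_t$.

Let $t^*\ge0$ be the number of stages with $\sqrt s\,\gamma\ge A\psi_0$. Since $\|\omega\|_1\le D_0=M\sqrt s$, induction gives

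$$
\|\widehat b_{t^*}-\omega\|_1\le D_{t^*}\le(M\sqrt s)\wedge(2MA\psi_0)\le2MA\psi.
$$

Later stages, valid or not, move the iterate by at most $\sum_{t>t^*}3D_t\le3D_{t^*}$ in total. Hence $\|\widetilde\Omega-\Omega^{(0)}\|_1\le8MA\psi$. Because $\Omega^{(0)}$ is symmetric, symmetrization at most doubles this error. Finally, $\|\cdot\|_2\le\|\cdot\|_1$ on symmetric matrices. ∎

*Proof of Theorem 2.* We use Fano's inequality in the following form. Given finitely many laws $(Q_v)_{v\in\mathcal V}$ and any law $Q_*$, every rule for identifying $v$ errs under some $Q_v$ with probability at least

$$
1-\frac{\max_v\mathrm{KL}(Q_v\|Q_*)+\log2}{\log|\mathcal V|}.
$$

Set

$$
q=\lfloor s/2\rfloor,\quad G=\Big\lfloor\frac p{2s}\Big\rfloor,\quad\rho=\frac{1-M_0^{-1}}2,\quad c_0=\frac{\nu\rho^3}{32},\quad\tau=\frac{c_0\psi}{\sqrt s},\quad\alpha=\Big\{\frac{\tau(1-\rho^2)}\rho\Big\}^{1/2}.
$$

For large $p$ we have $G\ge p/(4s)\ge p^\nu/4$. Since $\tau\le c_0$, we also have $\alpha\le\rho/2\le1/4$, $\tau/\rho\le\alpha/3$ and $\tau\le\alpha/6$. Every symmetric matrix within spectral distance $2\rho$ of $I$ satisfies Assumption 2.

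*The targets.* Reserve coordinate $1$ and $q$ further disjoint groups of $G$ coordinates. Consider the unit vectors $v$ that equal $q^{-1/2}$ at one coordinate of each group and vanish elsewhere. At most $2^qG^{q/2}$ of these differ from a given one in at most $q/2$ groups. Greedy selection therefore gives a family $\mathcal V$ with pairwise $\ell_1$ distances at least $\sqrt q$ and, for large $p$,

$$
\log|\mathcal V|\ge\frac q2\log\frac G4\ge\frac\nu4\,q\log p. \tag{13}
$$

The base matrix $\Omega_*$, chosen below, is block diagonal and equals the identity on the reserved coordinates. Let $Q_*$ be the law of the data when every domain has precision matrix $\Omega_*$. The candidate targets are

$$
\Omega_v=\Omega_*+\tau(e_1v^\top+ve_1^\top),\qquad v\in\mathcal V.
$$

Their pairwise $L_1$ distances are at least $\tau\sqrt q\ge c_0\psi/\sqrt3$. The divergence of $N(0,\Omega_v^{-1})$ from $N(0,\Omega_*^{-1})$ is

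$$
\frac{\tau^2}{1-\tau^2}+\frac12\log(1-\tau^2)\le\tau^2.
$$

Let $k^*$ be the largest index with $B_{k^*}\le\psi/2$. By (6), $s\lambda(N_{k^*})\ge\psi/2$. Under $Q_v$, give domains $0,\dots,k^*$ the precision matrix $\Omega_v$. Their total contribution to $\mathrm{KL}(Q_v\|Q_*)$ is at most

$$
N_{k^*}\tau^2\le4c_0^2s\log p\le12c_0^2q\log p. \tag{14}
$$

It remains to specify $\Omega_*$ and the sources $k>k^*$.

*Case 1: $k^*=K$ or $h\ge\tau\sqrt s$.* Take $\Omega_*=I$, and give any remaining sources the precision matrix $I$. Since $\|\Omega_v-I\|_1=\tau\sqrt q$ and $q+1\le s$, these parameters lie in $\mathbb G(s,h)$. The remaining sources contribute no divergence.

*Case 2: $k^*<K$ and $h<\tau\sqrt s$.* Now $h<\psi/4$, while $B_k>\psi/2$ for $k>k^*$. Hence $\sqrt s\,h\{h\wedge\lambda(n_k)\}>\psi/4>h$ for those $k$. This excludes (b), so (a) holds. It also gives

$$
\tau<4c_0h\{h\wedge\lambda(n_k)\},\qquad k>k^*. \tag{15}
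$$

Put $g=\lfloor h^2/(4\alpha^2)\rfloor$. By (15), $\alpha^2\le\tau/\rho\le h^2/4$, so $g\ge1$ and $g\ge h^2/(8\alpha^2)$. Also $g\le\tau^2s/(4\alpha^2)\le s/144\le q$. Let $\ell=\lfloor q/g\rfloor$, so that $q/2\le g\ell\le q$.

On unreserved coordinates, place $g$ groups of $G$ disjoint stars, each with one center and $\ell$ leaves. There is room, because $1+qG+gG(\ell+1)\le1+3qG\le p$. For star $i$, let $f_i$ be the coordinate vector of its center, and let $f_i'$ be the indicator of its leaves divided by $\sqrt\ell$. Define

$$
\Omega_*=I+\rho\sum_i(f_if_i'^\top+f_i'f_i^\top),\qquad\Sigma_*=\Omega_*^{-1}.
$$

Each $\Omega_v$ has at most $q+1\le s$ nonzero entries per column, and $\|\Omega_v-I\|_2\le\rho+\tau\le2\rho$.

For a set $T$ containing one star from each group, let

$$
u_T=\frac1{\sqrt g}\sum_{i\in T}f_i,\qquad w_T=\frac1{\sqrt g}\sum_{i\in T}f_i',\qquad H_T=\alpha(u_Te_1^\top-w_Tv^\top),
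$$

and define

$$
\Omega_{v,T}=(I-\Sigma_*H_T)^\top\Omega_*(I-\Sigma_*H_T).
$$

The span of $(f_i,f_i')$ is invariant under $\Sigma_*$, which acts on it as $(1-\rho^2)^{-1}\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix}$. Consequently,

$$
H_T^\top\Sigma_*H_{T'}=\frac{|T\cap T'|}{g}\Big\{\frac\tau\rho(e_1e_1^\top+vv^\top)+\tau(e_1v^\top+ve_1^\top)\Big\}. \tag{16}
$$

Taking $T'=T$ shows that

$$
\Omega_{v,T}-\Omega_v=\frac\tau\rho(e_1e_1^\top+vv^\top)-H_T-H_T^\top .
$$

This difference has at most $2q\le s$ nonzero entries per column. Its $L_1$ norm is at most

$$
\frac\alpha3+\alpha\max\Big\{\sqrt g,\ \sqrt{\frac{g\ell}q},\ \sqrt{\frac q{g\ell}}\Big\}\le2\alpha\sqrt g\le h.
$$

Moreover, $\|\Omega_{v,T}-I\|_2\le\rho+\tau+\tau/\rho+\alpha\le2\rho$. Thus $\Omega_{v,T}$ is an admissible source for the target $\Omega_v$.

Under $Q_v$, each source $k>k^*$ independently draws a uniform $T$ and takes all its observations from $N(0,\Omega_{v,T}^{-1})$. Then $Q_v$ is a mixture of laws from $\mathbb G(s,h)$, all with target $\Omega_v$.

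We now bound the divergence of one such source. Since $(\Sigma_*H_T)^2=0$, we have $\det\Omega_{v,T}=\det\Omega_*$. The likelihood ratio of one observation with respect to $N(0,\Sigma_*)$ is therefore

$$
F_T(x)=\exp\big(x^\top H_Tx-\tfrac12x^\top H_T^\top\Sigma_*H_Tx\big).
$$

The vector $H_Tx$ depends only on the reserved coordinates and is supported on the stars. Under $N(0,\Sigma_*)$ these two blocks are independent. Integrating over the star coordinates gives

$$
\mathrm E_*(F_TF_{T'})=\mathrm E_*\exp(x^\top H_T^\top\Sigma_*H_{T'}x).
$$

By (16), the exponent is a quadratic form in the independent standard normal variables $e_1^\top x$ and $v^\top x$. Its eigenvalues are at most $y=2\alpha^2|T\cap T'|/g\le1/8$. The expectation is thus at most $(1-2y)^{-1}\le e^{4y}$.

For independent uniform $T$ and $T'$, the overlap $|T\cap T'|$ is binomial with parameters $g$ and $1/G$. Using $\mathrm{KL}\le\log(1+\chi^2)$, source $k$ contributes at most

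$$
\log\mathrm E\exp\Big(\frac{8n_k\alpha^2|T\cap T'|}g\Big)\le\frac gG\exp\Big(\frac{8n_k\alpha^2}g\Big).
$$

By (15),

$$
\frac{8n_k\alpha^2}g\le\frac{64n_k\alpha^4}{h^2}\le\frac{64n_k\tau^2}{\rho^2h^2}\le\frac{1024c_0^2}{\rho^2}\log p\le\nu\log p.
$$

By (a), these sources contribute at most $4Kqs\,p^{\nu-1}\le4q$ in total.

*Conclusion.* In both cases, (14) gives $\mathrm{KL}(Q_v\|Q_*)\le12c_0^2q\log p+4q$. By (13), Fano's bound is at least $1/2$ once $p\ge p_0$. An estimate with $L_1$ error below $c_0\psi/4$ identifies $v$, so the error is at least $c_0\psi/4$ with probability at least $1/2$ under some $Q_v$. The same then holds under one of the laws of which $Q_v$ is a mixture. This proves the theorem with $c=c_0/4$. ∎

*Proof of Theorem 3.* Fix one of the three sets of domains, and suppose that $n\ge A_1s\log p$. Let $\bar\Sigma$ and $\bar\delta$ be the averages of $\Sigma^{(k)}$ and $\delta^{(k)}$ over this set, with weights $n_k/n$.

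For a unit vector $u$, Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) gives

$$
\mathrm P\{|u^\top(\widehat\Sigma-\bar\Sigma)u|>y\}\le2e^{-c_1n(y^2\wedge y)}.
$$

Take a union bound over $1/4$-nets of the unit spheres on $3s'\wedge p$ coordinates, which have at most $(9p)^{3s'}$ points in total. With probability at least $1-p^{-2s}/3$, every principal submatrix of $\widehat\Sigma-\bar\Sigma$ of order at most $3s'$ has spectral norm at most $\zeta=C_1\sqrt s\,\lambda(n)$. Here $c_1$ and $C_1$ depend only on $(M,M_2)$. Choose $A_1\ge1$ so that $\zeta\le1/(4M^2)$. This event does not depend on $j$.

By (3),

$$
\bar\Sigma(\omega+\bar\delta)-e_j=\sum_k\frac{n_k}n(\Sigma^{(k)}-\Sigma^{(0)})(\bar\delta-\delta^{(k)}).
$$

This vector vanishes for a single domain, and in general has norm at most $2M^2h^2$ by (8). The vector $\omega^\circ=\omega+\mathcal H_s(\bar\delta)$ is $2s$-sparse and has norm at most $2M$. It lies within $\ell_2$ distance $\|\bar\delta\|_1/\sqrt s$ of $\omega+\bar\delta$. Put $\beta_0=0$, $\beta_1=h$ and $\beta_2=h+\sqrt s\,h^2$. For the $i$th set of domains, we obtain

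$$
\|\bar\Sigma\omega^\circ-e_j\|_2\le2M^2\beta_i/\sqrt s,\qquad\|\omega^\circ-\omega\|_1\le\beta_i.
$$

Consider one iteration, with $y=b-M^{-1}(\widehat\Sigma b-e_j)$ and $b^+=\mathcal H_{s'}(y)$. Let $y_S$ be the restriction of $y$ to the union $S$ of the retained coordinates and the support of $\omega^\circ$. At most $2s$ entries of $y_S$ are discarded. Each is no larger in magnitude than any retained entry, and if any is discarded, at least $s'-2s$ retained entries lie outside the support of $\omega^\circ$. Hence

$$
\|b^+-\omega^\circ\|_2\le\Big(1+\sqrt{\frac{2s}{s'-2s}}\Big)\|y_S-\omega^\circ\|_2\le\Big(1+\frac1{4M^2}\Big)\|y_S-\omega^\circ\|_2.
$$

Next,

$$
y-\omega^\circ=(I-\bar\Sigma/M)(b-\omega^\circ)-M^{-1}(\widehat\Sigma-\bar\Sigma)b-M^{-1}(\bar\Sigma\omega^\circ-e_j),
$$

which gives

$$
\|y_S-\omega^\circ\|_2\le(1-M^{-2}+\zeta)\|b-\omega^\circ\|_2+2\zeta+2M\beta_i/\sqrt s.
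$$

Each iteration therefore multiplies the error by at most $1-1/(2M^2)$ and adds $O(\zeta+\beta_i/\sqrt s)$. After the prescribed number of iterations, the initial error contributes at most $2M/\sqrt n$. Since the error vector is $3s'$-sparse, for a large enough $A_2$ we have

$$
\|b_i-\omega\|_1\le A_2(v_i+\beta_i),\qquad i=0,1,2.
$$

This also holds when $n<A_1s\log p$, because then $\|\omega\|_1\le M\sqrt s\le M\sqrt{A_1}\,v_i$.

If $b_2$ is accepted in the first comparison, its error is also at most $A_2(5v_1+h)$. If it is rejected, the triangle inequality gives $3v_1<h+v_2+\beta_2$, so $v_1+h\le2(v_2+\beta_2)$. In either case,

$$
\|b_3-\omega\|_1\le5A_2\min\{v_1+h,\ v_2+\beta_2\}.
$$

If $b_3$ is accepted in the second comparison, its error is also at most $3A_2v_0$. If it is rejected, then $\|b_0-\omega\|_1\le A_2v_0<\|b_3-\omega\|_1$. Symmetrization at most doubles the error, and (7) follows.

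Finally, $n_0\vee n_1\ge N/(K+1)$ shows that the right side of (7) is at most $\sqrt{K+1}\,\psi$. If $h\le s^{-1/2}\vee\lambda(n_1)$, then $h+\sqrt s\,h^2\le2B_k$ for every $k\ge1$, so the right side is at most $2\psi$. ∎
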